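# A SHORT PROOF THAT THE LINE SEARCH ACCELERATES THE METHOD OF ALTERNATING PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a selfadjoint, nonnegative, and nonexpansive linear operator on a real Hilbert space. Bauschke, Deutsch, Hundal, and Park (2003) proved that adding an exact line search to the iteration of $T$ gives, at every step, an error no larger than that of the plain iteration. Their proof rests on the Spectral Theorem. We derive the result from one polynomial identity in $T$, with no spectral theory. The comparisons for the symmetric method of alternating projections, and for the ordinary method with two subspaces, follow at once. We also shorten their counterexample for the ordinary method, using three planes in $\mathbb R^4$, and reprove their rate estimate for selfadjoint nonexpansive operators.

## 1. Introduction

Let $M_1,\dots,M_k$ be closed subspaces of a real Hilbert space $X$, and let $P_i$ be the orthogonal projection onto $M_i$. The *method of alternating projections* (MAP) iterates the operator $Q:=P_k\cdots P_1$, and the *symmetric MAP* iterates $Q^*Q$. By theorems of von Neumann [9] and Halperin [5], both methods converge in norm to the point of $\bigcap_1^k M_i$ nearest to the starting point.

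To speed up the MAP, Gubin, Polyak, and Raik [4] and Gearhart and Koshy [2] added a line search. For a linear operator $T$, it replaces $Ty$ by the point $A_T(y)$ of least norm on the line through $y$ and $Ty$. A single such step is clearly no worse than a plain one. After that step, however, the two methods proceed from different points, and it is no longer clear which stays ahead. The following theorem answers this question. As usual, $\operatorname{Fix}T$ is the set of fixed points of $T$, and $P_M$ is the orthogonal projection onto $M$.

**Theorem** (Bauschke, Deutsch, Hundal, and Park [1, Theorem 3.20]). *If $T$ is a selfadjoint, nonnegative, and nonexpansive linear operator on $X$ and $M=\operatorname{Fix}T$, then*

$$\|A_T^{n-1}(Tx)-P_Mx\|\le\|T^nx-P_Mx\|\qquad\text{for all }x\in X,\ n\ge1. \tag{1.0.1}$$

The proof in [1] first reduces (1.0.1) to the inequality $\|T^nA_T(y)\|\le\|T^{n+1}y\|$. To establish this, it compresses $T$ to a Krylov subspace, diagonalizes the compression, and locates the step length between the roots of a quadratic. The last step requires the monotonicity of a quotient of exponential sums, obtained from two applications of Jensen's inequality. The authors remark that the Spectral Theorem seems essential to their argument. We know of no other proof. In particular, Tam's extensions to affine subspaces and to a symmetric Douglas–Rachford method [11, Theorems 4.2 and 5.1] are obtained by reduction to [1].

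In this paper we keep the reduction, which is the idea of [1, Lemma 3.19], and replace the rest by one factorization (Lemma 2.1). It shows that if an overrelaxed step is at least as good as the plain step at $y$, then the same overrelaxation is at least as good at $Ty$. An induction then gives (1.0.1) (Theorem 3.3). The results for the symmetric MAP and for two subspaces follow (Corollaries 3.4 and 3.5), the latter without the density and continuity argument of [1].

The paper ends with short treatments of the other principal results of [1]: the failure of the comparison for the MAP with $k\ge3$ (Example 3.6), and the rate estimate (Theorem 3.7). Neither is needed for (1.0.1). No result of [1] is assumed.

## 2. Overrelaxed iterations

All operators denoted by $B,C,D,R,S,T$ are bounded and linear. An operator $T$ is **nonexpansive** if $\|T\|\le1$, and **nonnegative** if $\langle Tx,x\rangle\ge0$ for all $x$. We write $B\ge0$ when $B$ is selfadjoint and nonnegative. If $B\ge0$ and $C$ is selfadjoint, then $CBC\ge0$, because $\langle CBCx,x\rangle=\langle BCx,Cx\rangle$.

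Suppose that $T\ge0$ is nonexpansive. Then $I-T\ge0$ by Schwarz's inequality, and a classical identity (cf. [10, §104]) gives

$$T(I-T)=T(I-T)T+(I-T)T(I-T)\ge0. \tag{2.0.1}$$

**Lemma 2.1.** *Let $T$ be selfadjoint, nonnegative, and nonexpansive, let $t\ge1$, and put $S:=tT+(1-t)I$. If $\|Sy\|\le\|Ty\|$, then*

$$\|T^nSy\|\le\|T^{n+1}y\|\qquad(n=0,1,2,\dots).$$

*Proof.* All operators in this proof are real polynomials in $T$, so they are selfadjoint and commute. With $\kappa:=(t-1)/(t+1)\ge0$, we have

$$D:=T^2-S^2=(T-S)(T+S)=(t^2-1)(I-T)(T-\kappa I).$$

Multiplying by $T^2-\kappa^2I=(T+\kappa I)(T-\kappa I)$ and using (2.0.1), we get

$$TDT-\kappa^2D=(t^2-1)\,(T-\kappa I)\,\big[T(I-T)+\kappa(I-T)\big]\,(T-\kappa I)\ge0. \tag{2.1.1}$$

Hence the numbers

$$d_n:=\langle DT^ny,T^ny\rangle=\|T^{n+1}y\|^2-\|T^nSy\|^2$$

satisfy $d_{n+1}\ge\kappa^2d_n$. Since $d_0\ge0$ by hypothesis, every $d_n$ is nonnegative. □

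*Remark.* The multiplier $T^2-\kappa^2I$ is chosen as follows. For $t>1$, the polynomial $(t^2-1)(1-\lambda)(\lambda-\kappa)$ that defines $D$ changes sign on $[0,1]$ only at $\kappa$. So does $\lambda^2-\kappa^2$, and their product is therefore nonnegative there. Pairing two factors that change sign together is the familiar device behind Chebyshev's inequality for similarly ordered functions [6, §2.17].

## 3. The accelerated iteration

**Definition 3.1** ([1, Definition 3.1]). The **accelerated mapping** of $T$ is

$$A_T(y):=t_yTy+(1-t_y)y,$$

where $t_y:=\langle y,y-Ty\rangle/\|y-Ty\|^2$ if $Ty\ne y$, and $t_y:=1$ otherwise.

We need three elementary properties of $A_T$, all of which appear in [1].

**Lemma 3.2.** *Let $y\in X$.*

1. *$A_T(y)$ is orthogonal to $y-Ty$, and for every real $t$,*
$$\|tTy+(1-t)y\|^2=\|A_T(y)\|^2+(t-t_y)^2\|y-Ty\|^2. \tag{3.2.1}$$
*In particular, $\|A_T(y)\|\le\|Ty\|$.*
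2. *If $T$ is selfadjoint and $p\in\operatorname{Fix}T$, then $A_T(y-p)=A_T(y)-p$.*
3. *If $T$ is selfadjoint, nonnegative, and nonexpansive, then $t_y\ge1$.*

*Proof.* (1) The choice of $t_y$ makes $A_T(y)=y-t_y(y-Ty)$ orthogonal to $y-Ty$. Then (3.2.1) is the Pythagorean theorem.

(2) Replacing $y$ by $y-p$ does not change $y-Ty$. Since $\langle p,y-Ty\rangle=\langle p-Tp,y\rangle=0$, it does not change $t_y$ either.

(3) By (2.0.1), $\langle y,y-Ty\rangle-\|y-Ty\|^2=\langle T(I-T)y,y\rangle\ge0$. □

We can now prove the main result. Inequality (1.0.1) is the case $y=Tx$, $p=P_Mx$, with $n-1$ in place of $n$.

**Theorem 3.3.** *Let $T$ be selfadjoint, nonnegative, and nonexpansive. Then*

$$\|A_T^n(y)-p\|\le\|T^ny-p\|\qquad\text{for all }y\in X,\ p\in\operatorname{Fix}T,\ n\ge0. \tag{3.3.1}$$

*Proof.* By Lemma 3.2(2), we may replace $y$ by $y-p$ and so assume that $p=0$. The case $n=0$ is trivial. Suppose that (3.3.1) holds for some $n$ and all $y$. Given $y$, put $S:=t_yT+(1-t_y)I$, so that $Sy=A_T(y)$. By Lemma 3.2, $t_y\ge1$ and $\|Sy\|\le\|Ty\|$. The induction hypothesis, applied to the vector $Sy$, and Lemma 2.1 now give

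$$\|A_T^{n+1}(y)\|=\|A_T^n(Sy)\|\le\|T^nSy\|\le\|T^{n+1}y\|. \tag{3.3.2}$$

This completes the induction. □

*Remarks.* Under the hypotheses of Theorem 3.3, the proof gives a little more. As above, it suffices to consider $p=0$.

(1) *If $Ty\notin\operatorname{Fix}T$, then (3.3.1) is strict for every $n\ge1$.* Indeed, $T(I-T)y\ne0$. Schwarz's inequality for the nonnegative form of $T(I-T)$ then gives $\langle T(I-T)y,y\rangle>0$, so $t_y>1$. In the proof of Lemma 2.1 we thus have $\kappa>0$ and, by (3.2.1), $d_0>0$. Hence every $d_n$ is positive, and the last inequality in (3.3.2) is strict.

(2) *The line search need not be exact.* Let $y_{j+1}=s_jTy_j+(1-s_j)y_j$, where $1\le s_j\le 2t_{y_j}-1$. Then $\|y_{j+1}\|\le\|Ty_j\|$ by (3.2.1). Lemma 2.1 gives $\|T^{n-j-1}y_{j+1}\|\le\|T^{n-j}y_j\|$ for $0\le j<n$, and hence $\|y_n\|\le\|T^ny_0\|$.

The next two results are [1, Corollary 3.21 and Theorem 3.23].

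**Corollary 3.4.** *Let $T=P_1\cdots P_{k-1}P_kP_{k-1}\cdots P_1$ and $M=\bigcap_1^kM_i$. Then (1.0.1) holds. That is, the line search never increases the error of the symmetric MAP.*

*Proof.* The operator $T=Q^*Q$ is selfadjoint, nonnegative, and nonexpansive, and it fixes $P_Mx$. Apply Theorem 3.3 with $y=Tx$ and $p=P_Mx$. □

**Corollary 3.5.** *Let $T=P_2P_1$ and $M=M_1\cap M_2$. Then (1.0.1) holds. That is, the line search never increases the error of the MAP for two subspaces.*

*Proof.* The operator $T$ maps $M_2$ into itself and agrees there with $P_2P_1P_2$. Its restriction to $M_2$ is therefore selfadjoint, nonnegative, and nonexpansive. Both $y=Tx$ and the fixed point $p=P_Mx$ lie in $M_2$, so Theorem 3.3 applies in the Hilbert space $M_2$. □

*Remark.* Let $R$ be any operator whose range lies in a closed subspace $L$ on which $R$ is selfadjoint, nonnegative, and nonexpansive. The same proof gives $\|A_R^{n-1}(Rx)-p\|\le\|R^nx-p\|$ for all $x\in X$, $p\in\operatorname{Fix}R$, and $n\ge1$. This contains [1, Corollary 3.22].

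Corollary 3.5 does not extend to more subspaces, as was shown in [1, Example 3.24] with five subspaces of $\ell_2$. The next example produces the same iterates with three subspaces, and its parity argument is a condensed form of the one given there.

**Example 3.6.** Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$. Put $u:=e_1+e_3$ and $v:=e_1+e_2-e_3+e_4$, and let

$$M_1=\operatorname{span}\{e_2+e_3,\,e_4\},\qquad M_2=\operatorname{span}\{u,v\},\qquad M_3=\operatorname{span}\{e_1,e_2\}.$$

Then $M=\bigcap_1^3M_i=\{0\}$, and each of the three spanning pairs is orthogonal. We find $P_1e_1=0$, $P_2P_1e_2=\frac14u$, and $P_2P_1e_4=\frac14v$. Thus $T:=P_3P_2P_1$ satisfies

$$Te_1=0,\qquad Te_2=\tfrac14e_1,\qquad Te_4=\tfrac14(e_1+e_2).$$

For $x:=4(e_4-e_2)$ we have $Tx=e_2$ and $T^3x=0$, so the MAP reaches $P_Mx=0$ in three steps.

*Claim.* Every $A_T^n(e_2)$ is a nonzero multiple of a vector $ae_1+be_2$ with $a,b$ integers and $b$ odd.

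This is clear for $n=0$. Let $z=\gamma(ae_1+be_2)$ be such a multiple. Then $z$ and $Tz=\frac14\gamma be_1$ are linearly independent, so $A_T(z)\ne0$. Moreover, $A_T(z)$ lies in $M_3$ and is orthogonal to

$$z-Tz=\tfrac14\gamma\big[(4a-b)e_1+4be_2\big].$$

It is therefore a multiple of $4be_1+(b-4a)e_2$. Since $b-4a$ is odd, the claim follows by induction.

Consequently, $\|A_T^{n-1}(Tx)\|>0=\|T^nx\|$ for every $n\ge3$. Repeating $M_3$ gives the same conclusion for any $k\ge3$.

Finally, we recover the rate estimates of [1, Theorems 3.28 and 3.29]. The mapping $A_T$ acts as the minimal residual iteration of Krasnosel'skiĭ and Kreĭn [8] acts on residuals. We may therefore use the standard argument for that iteration, which compares it with the best constant step (see [3, §2.2]).

**Theorem 3.7.** *Let $T$ be selfadjoint and nonexpansive, with $M:=\operatorname{Fix}T\neq X$. Let $c_1$ and $c_2$ be the infimum and supremum of $\langle Ty,y\rangle$ over the unit vectors of $M^\perp$, and put*

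$$c:=\|TP_{M^\perp}\|,\qquad r:=\frac{c_2-c_1}{2-c_1-c_2}.$$

*Then*

$$\|A_T^{n-1}(Tx)-P_Mx\|\le r^{n-1}c\,\|x-P_Mx\|\qquad\text{for all }x\in X,\ n\ge1. \tag{3.7.1}$$

*If $T$ is also nonnegative, then $r\le c/(2-c)$.*

(When $M=X$, all the errors are zero.)

*Proof.* A unit vector $y\in M^\perp$ satisfies $0<\|y-Ty\|^2\le2-2\langle Ty,y\rangle$. Hence $c_1<1$, and since $c_2\le1$, the number $t:=2/(2-c_1-c_2)$ is well defined and positive.

Because $T$ is selfadjoint, $M^\perp$ is invariant under $T$. It is then also invariant under $A_T$ and under $S:=tT+(1-t)I$. For unit vectors $y\in M^\perp$,

$$-r=1+t(c_1-1)\le\langle Sy,y\rangle\le1+t(c_2-1)=r.$$

The norm of a selfadjoint operator is the supremum of the absolute value of its quadratic form on the unit sphere (see [7]). Together with (3.2.1), this gives

$$\|A_T(y)\|\le\|Sy\|\le r\|y\|\qquad\text{for all }y\in M^\perp.$$

Apply this $n-1$ times, starting from $Tx-P_Mx=T(x-P_Mx)\in M^\perp$, whose norm is at most $c\|x-P_Mx\|$. By Lemma 3.2(2), the result is (3.7.1).

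If $T$ is nonnegative, then $0\le c_1\le c_2\le c\le1$, and so $r\le c_2/(2-c_2)\le c/(2-c)$. □
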